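# Every Regression Procedure Transfers to Batch Reinforcement Learning under Bounded Transition Densities

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how much of supervised learning carries over to batch reinforcement learning. The benchmark is an *arbitrary* regression procedure trained on the unobservable labels $R+\gamma V^*(Y)$, plus Gaussian noise of a fixed, arbitrarily small variance. We assume independent transitions, bounded rewards, finitely many actions with probabilities bounded below, and transition densities bounded relative to the data. We show that a monotone envelope of the benchmark's risk bounds the attainable squared Bellman error at every sample size, up to a polynomial factor and a remainder of order $\log n/n$. On each fixed problem where the benchmark is consistent, the factor can be made $1+o(1)$, with remainder $(\log n)^2/n$. No function class, Bellman completeness, smoothness or stability is assumed. The reductions may call the regression procedure exponentially often, and we prove that this is unavoidable in general.

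**Key words** Reinforcement learning, model selection, complexity regularization, adaptivity, black-box reductions, channel simulation

## 1 Introduction

The optimal action-value function $Q^*$ is the regression function of $R+\gamma V^*(Y)$, where $R$ is the reward and $Y$ the next state. A learner who saw these labels could use nearest neighbours, forests or neural networks, and tune them on held-out data. A batch learner must build its labels from its own estimates. The usual analyses therefore require the regression method to work on targets other than $Q^*$.

Farahmand and Szepesvári (2011) asked for *adaptive* procedures, which learn as fast as if the best parameters were known. Their algorithm BErMin selects from an infinite list $Q_1,Q_2,\dots$ with a penalty of order $(\log k)/n$. Its guarantee contains the error of regressing $T^*Q_k$. Here we compete with an oracle that knows both the best parameters and the true labels. The regression procedure need only work on that one problem, and may behave arbitrarily on all others.

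Later work provides parts of such a comparison. Xie and Jiang (2021) removed completeness for finite classes under our coverage condition, with a remainder of order $n^{-1/2}$ in squared error. Lee et al. (2022) select among nested classes, with bounds involving completeness errors. Van der Laan et al. (2026) prove oracle inequalities for evaluating a fixed policy from a finite list, using coercivity or estimated occupancy ratios.

Also for a fixed policy, Chen and Qi (2022) attain regression rates on smoothness classes with a sieve estimator, and Javurek et al. (2025) bound the error of an orthogonal learner by products of nuisance errors. In other two-stage problems, comparisons with an oracle regression are obtained under a stability condition (Kennedy, 2023). These results concern particular classes or estimators. None transfers the risk of an arbitrary procedure.

### 1.1 Results

Let $\varepsilon_m$ be the benchmark's mean squared error from $m$ noisy oracle labels, and let $\bar\varepsilon_n=\max_{m\le n}(m/n)\varepsilon_m$. Under the sampling and coverage conditions of Assumption 1 we prove two transfer theorems.

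- At every $n$, one procedure has squared value error and squared Bellman error $O(\bar\varepsilon_n+\log(2n)/n)$. The constant is polynomial in the horizon, the coverage constant and the inverse noise level (Theorem 2).
- On each fixed problem with $\varepsilon_m\to0$, a second procedure attains $(1+o(1))(\bar\varepsilon_n+\log^2n/n)$ for both errors, using one output for each (Theorem 3). Neither the horizon nor the coverage constant multiplies the benchmark's risk. Optimal actions need not be unique.

Adaptivity follows (Corollary 1). Theorem 4 shows that the constant one cannot hold uniformly for the value error, that ordinary concentrability does not suffice, and that exponentially many calls can be necessary.

The idea is to add fresh noise to the approximate labels again and again, running the regression procedure each time. Some member of the resulting infinite list has *exactly* the distribution of the oracle's output. The logarithm of its index is controlled by the error in the labels, so complexity regularization can compete with it.

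Sections 2 and 3 set up the problem. Section 4 gives the algorithms, Section 5 analyses them, and Section 6 proves the limitations.

## 2 Background

### 2.1 Markov Decision Processes

The state space $\mathcal X$ is standard Borel, the action set $\mathcal A$ is finite, and rewards lie in $[-1,1]$. The discount is $\gamma\in[0,1)$, and $H=1/(1-\gamma)$. For $z=(x,a)$, let $r(z)$ be the mean reward and $(Pf)(z)$ the mean of $f$ at the next state. Put
$$V_Q=\max_aQ(\cdot,a),\qquad T^*Q=r+\gamma PV_Q .$$
Then $Q^*=T^*Q^*$, $V^*=V_{Q^*}$ and $|Q^*|\le H$. For a deterministic policy $\pi$, the value functions are $V^\pi,Q^\pi$, and $r_\pi,P_\pi$ denote $r,P$ evaluated at $(x,\pi(x))$.

### 2.2 Offline Data

The data are transitions $(Z_i,R_i,Y_i)_{i\le n}$, where $Z_i=(X_i,A_i)$ has law $\nu(dx,a)=\mu(dx)\pi_b(a|x)$. The learner knows neither $\mu$ nor $\pi_b$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\nu)$, and subscript other $L^2$ norms by their measure. The average over a block of $s$ transitions is $\mathbb P_s$, and the corresponding expectation is $\mathbb P$. The symbol $\lesssim$ hides universal constants.

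Fix nested partitions $\mathcal B_J$ of $\mathcal X$, with at most $J$ cells, that generate the Borel sets. Let $\Pi_J$ be conditional expectation under $\nu$ given the cells $B\times\{a\}$, $B\in\mathcal B_J$. By martingale convergence, $\Pi_Jf\to f$ in $L^2(\nu)$. This also holds for square-integrable $f$ with values in a separable Hilbert space.

## 3 Problem Definition

A *regression procedure* Reg is any measurable, possibly randomized, map from finite labelled samples to functions on $\mathcal X\times\mathcal A$. We clip its output to $[-H,H]$. Fix $\sigma\in(0,1]$, let $\xi_i$ be independent standard Gaussians, and define
$$L_i^*=R_i+\gamma V^*(Y_i),\qquad \varepsilon_m=\mathbb E\big\|\mathrm{Reg}\big((Z_i,L_i^*+\sigma\xi_i)_{i\le m}\big)-Q^*\big\|^2,\qquad \bar\varepsilon_n=\max_{1\le m\le n}\frac mn\,\varepsilon_m .$$
We seek $Q$ whose *value error* $\|Q-Q^*\|^2$ or *Bellman error* $\|Q-T^*Q\|^2$ is comparable to $\bar\varepsilon_n$.

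*Remark 1* The sequence $n\bar\varepsilon_n$ is nondecreasing, and $\varepsilon_n\to0$ implies $\bar\varepsilon_n\to0$. If $m\varepsilon_m$ is nondecreasing, then $\bar\varepsilon_n=\varepsilon_n$. If $\varepsilon_m\sim cm^{-\alpha}$ with $0<\alpha<1$, then $\bar\varepsilon_n\sim\varepsilon_n$. Note that $\varepsilon_m$ is the actual risk on the problem at hand, not a worst-case bound.

## 4 Algorithms

Blocks of data within a routine are disjoint, and a routine with an empty block returns zero.

**Lists.** Given a state function $U$ and $m$ transitions, put $L_i=R_i+\gamma U(Y_i)$. The *list generated by $U$* is
$$F_k=\mathrm{Reg}\big((Z_i,L_i+\sigma\xi_{ik})_{i\le m}\big),\qquad k=1,2,\dots,\tag{1}$$
with independent standard Gaussians $\xi_{ik}$ and an independent seed for each call.

**Tournament.** The inputs are a list of functions bounded by $H$ and $s$ fresh transitions. For $t\in\{i/s:0\le i\le\lceil2Hs\rceil\}$ define
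$$g_{jkt}=\operatorname{sign}(F_j-F_k)\,(|F_j-F_k|-t)_+,$$
$$f_{jkt}=g_{jkt}(Z)\big(F_j(Z)-R-\gamma V_{F_j}(Y)\big)-\tfrac12g_{jkt}(Z)^2 .$$
With $p_k=72H^2(\log k)/s$, return the $F_j$ that minimizes
$$\mathrm{score}(j)=2p_j+\sup_{k,t}\,[\,\mathbb P_sf_{jkt}-p_k\,].$$
Penalized tournaments with pairwise differences as test functions appear in van der Laan et al. (2026). The threshold $t$ lets us do without their coercivity condition.

**Algorithm 1** Transfer, on $n$ transitions.

1. Form three blocks of size $s=\lfloor n/3\rfloor$.
2. Run Transfer recursively on the first block, obtaining $Q$.
3. For each $1\le m\le s$, form the list generated by $V_Q$ from the first $m$ transitions of the second block. Give its $k$th member position $(k-1)s+m$ in a merged list.
4. Return the winner of the Tournament for the merged list on the third block.

Removing the constant factor takes three more routines. Put $D=3H^2$.

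**Pilot.** Run Transfer independently on two thirds of the given data, one third for each run. Choose between the two outputs by a Tournament on the last third.

**Correct.** Given $Q$ bounded by $H$, let $\pi$ be greedy for $Q$. Return $U=V_Q+h$, where $h$ is constant on each cell $E=B\cap\{\pi=a\}$, $B\in\mathcal B_J$, and
$$\mathbb P_s\big[\mathbf 1\{X\in E,A=\pi(X)\}\,(R+\gamma U(Y)-U(X))\big]=0\quad\text{for all }E.\tag{2}$$
Set $h=0$ on cells with no such observation. These are the fixed-point equations of a $\gamma$-contraction in the supremum norm, so $h$ exists, is unique, and satisfies $|h|\le2H^2$. Hence $|U|\le D$ and $|R+\gamma U(Y)|\le D$. This is an aggregation correction in the sense of Bertsekas and Castañon (1989).

**Refine**$(\eta)$, on $n$ transitions, for $0<\eta\le1/4$. Form three blocks of size $s=\lfloor\eta n\rfloor$. Run Pilot on the first, and Correct its output on the second to get $U$. Form the list generated by $U$ from the $m=n-3s$ remaining transitions. On the third block, return the $F_k$ that minimizes
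$$\mathbb P_s\big(F_k(Z)-R-\gamma U(Y)\big)^2+\frac{32D^2\log k}{\eta s}.\tag{3}$$

**Algorithm 2** SharpTransfer, on $n\ge2$ transitions, with $J=\lceil\sqrt{\log n}\,\rceil$ throughout.

1. Reserve three blocks of size $\lfloor n/(J+3)\rfloor$.
2. On all the remaining data, run Pilot, and also compute $Q_\eta=\text{Refine}(\eta)$ for $\eta=\frac14,\frac15,\dots,\frac1{J+3}$.
3. Correct the pilot on the first reserved block, obtaining $U$.
4. On the second, let $\hat Q$ be the $Q_\eta$ that minimizes (3) without its penalty.
5. On the third, find $\tilde Q=\hat Q+h$, with $h$ constant on each cell $B\times\{a\}$, such that $R+\gamma V_{\tilde Q}(Y)-\tilde Q(Z)$ sums to zero over the observations in each cell. Set $h=0$ on empty cells. Again $h$ is unique and $|h|\le2H^2$.
6. Return $\hat Q$ and $\tilde Q$.

The empirical terms in the score and in (3) are bounded. Only indices $k\le e^s$ can therefore matter, and both algorithms make $e^{O(n)}$ calls to Reg.

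## 5 Theoretical Analysis

We begin with a statement about regression alone. Let $\phi$ be the $N(0,\sigma^2)$ density, put $\phi_l=\phi(\cdot-l)$, and set
$$\overline\phi=\sup_{|l|\le D}\phi_l,\qquad\underline\phi=\inf_{|l|\le D}\phi_l,\qquad w=\overline\phi/\underline\phi^{\,2}.$$
For labels $L,L^*\in[-D,D]$, let $q_z,q_z^*$ be the densities of $L+\sigma\xi$ and $L^*+\sigma\xi$ given $Z=z$. Define
$$d^2=\iint(q_z(t)-q_z^*(t))^2\,w(t)\,dt\,\nu(dz).$$

**Theorem 1 (Simulation Theorem)** *Let $(Z_i,L_i,L_i^*)_{i\le m}$ be i.i.d., and define $F_k$ by (1). In each case below, on an extension of the probability space there is a random index $K$ such that $F_K$ has the law of $\mathrm{Reg}((Z_i,L_i^*+\sigma\xi_i)_{i\le m})$ and the stated bound holds.*

*(A) In general, $\mathbb E\log K\le\log2+m\,\mathbb E(L-L^*)^2/(2\sigma^2)$.*

*(B) If $|L|,|L^*|\le D$, then $\mathbb E\log K\le\log2+c\,m\,d^2$, where $c$ depends only on $D$ and $\sigma$.*

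Part (B) charges only for the difference between the *conditional laws* of the labels. This can be much smaller than the difference between the labels themselves.

The proof uses the Poisson functional representation of Li and El Gamal (2018). Running a black box on many labellings and then selecting is also the idea behind the reductions of Hopkins et al. (2022).

*Proof* Condition on the triples. The label vectors $T_k=(L_i+\sigma\xi_{ik})_i$ are i.i.d. with law $\mathsf Q=\bigotimes_i\phi_{L_i}$. Let $\mathsf P$ be a law with density $\psi$ relative to $\mathsf Q$. Take an independent unit-rate Poisson process $S_1<S_2<\cdots$, and let $K$ minimize $S_k/\psi(T_k)$.

By the mapping theorem, the points $(S_k/\psi(T_k),T_k)$ with $\psi(T_k)>0$ form a Poisson process of intensity $\mathrm{Leb}\otimes\mathsf P$. Thus $T_K\sim\mathsf P$, and the minimum $S$ is a standard exponential variable independent of $T_K$.

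Given $(S,T_K)$, the other points $(S_k,T_k)$ are Poisson with intensity at most $\mathrm{Leb}\otimes\mathsf Q$. So $\mathbb E[K-1\mid S,T_K]\le S_K=S\psi(T_K)$. Two applications of Jensen's inequality give
$$\mathbb E\log K\le\int\log(1+\psi)\,d\mathsf P=\mathrm{KL}(\mathsf P\|\mathsf Q)+\int\log(1+1/\psi)\,d\mathsf P\le\mathrm{KL}(\mathsf P\|\mathsf Q)+\log2 .$$

For (A), take $\mathsf P=\bigotimes_i\phi_{L_i^*}$. For (B), apply Lemma 4 of the Appendix to the conditional laws of $L$ and $L^*$ given $Z=z$, obtaining densities $W_{z,l}$, and take $\mathsf P=\bigotimes_iW_{Z_i,L_i}$.

In both cases, removing the conditioning shows that the pairs $(Z_i,T_{K,i})$ are i.i.d. copies of $(Z,L^*+\sigma\xi)$, and gives the bound on $\mathbb E\log K$. The seeds are independent of everything used to define $K$, so $F_K$ has the required law. □

### 5.1 Transfer at Every Sample Size

**Assumption 1** *The transitions are i.i.d., and for some $C\ge1$:*

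1. *$\pi_b(a|x)\ge1/C$ for all $x,a$;*
2. *for every $z$, the next state has a density $p(\cdot|z)\le C$ with respect to $\mu$.*

*Remark 2* The density bound is the uniform stochasticity condition of Munos and Szepesvári (2008). Xie and Jiang (2021) use both bounds. Neither algorithm needs to know $C$.

For any $f$ on $\mathcal X\times\mathcal A$, the assumption gives
$$\big\|\max_a|f|\big\|_\mu^2\le C\|f\|^2,\qquad \sup_z\big(P\max_a|f|\big)^2\le\sup_zP\max_af^2\le C^2\|f\|^2 .\tag{4}$$
In particular,
$$\|Q-T^*Q\|\le2C\|Q-Q^*\|.\tag{5}$$

**Theorem 2 (Uniform Transfer)** *Under Assumption 1, for every regression procedure and every $n\ge1$, the output $Q$ of Algorithm 1 satisfies*
$$\mathbb E\|Q-Q^*\|^2\lesssim\frac{C^8H^6}{\sigma^2}\Big(\bar\varepsilon_n+\frac{\log2n}n\Big).$$
*Its expected Bellman error is at most $4C^2$ times its expected value error.*

We first analyse the selection step.

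**Lemma 1** *Under Assumption 1, for a fixed finite or infinite list, the winner $F_{\hat k}$ of the Tournament satisfies*
$$\|F_{\hat k}-Q^*\|^2\lesssim C^4H^2\|F_k-Q^*\|^2+C^2H^4\frac{\log k}s+\Xi'\quad\text{for all }k,$$
*where $\Xi'\ge0$ does not depend on $k$ and $\mathbb E\Xi'\lesssim C^2H^4\log(2Hs)/s$.*

*Proof* Put $\rho_j=F_j-T^*F_j$, so that $\mathbb Pf_{jkt}=\langle g_{jkt},\rho_j\rangle-\frac12\|g_{jkt}\|^2$. Apply Lemma 3 of the Appendix with $M=3H$, $\eta=1/4$ and weights $(jk)^{-2}$. For all $j,k,t$,
$$|(\mathbb P_s-\mathbb P)f_{jkt}|\le\tfrac14\|g_{jkt}\|^2+p_j+p_k+\Xi,\qquad\mathbb E\Xi\lesssim H^2\log(2Hs)/s .$$
Since $\langle g,\rho\rangle-\frac14\|g\|^2\le\|\rho\|^2$, we obtain
$$\mathrm{score}(k)\le\|\rho_k\|^2+3p_k+\Xi.\tag{6}$$

Let $j=\hat k$. Take the smallest grid point $t$ with $t\ge CH\|g_{jkt}\|$, which exists because $g_{jkt}=0$ for $t\ge2H$. Write $g=g_{jkt}$. Since $g_{jkt}$ is 1-Lipschitz in $t$, minimality gives
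$$\|F_j-F_k\|\le t+\|g\|\le(1+CH)(\|g\|+1/s).\tag{7}$$
By (4), $|P(V_{F_j}-V_{F_k})|\le t+C\|g\|$. Hence
$$\langle g,\rho_j-\rho_k\rangle\ge\|g\|^2+\big(t-\gamma t-\gamma C\|g\|\big)\,\nu|g|\ge\|g\|^2 .$$
It follows that
$$\mathrm{score}(j)\ge\tfrac14\|g\|^2-\|g\|\|\rho_k\|-2p_k-\Xi\ge\tfrac18\|g\|^2-2\|\rho_k\|^2-2p_k-\Xi .$$
Comparison with (6) yields $\|g\|^2\le8(3\|\rho_k\|^2+5p_k+2\Xi)$. Now use (7), (5) and the triangle inequality. □

*Proof of Theorem 2* Let $x_n$ be the expected value error. For $n\ge3$ we have $s\ge n/5$. Condition on the recursive output $Q$. By (4), its labels satisfy $\mathbb E(L-L^*)^2\le C^2\|Q-Q^*\|^2$.

Fix $1\le m\le s$. Theorem 1(A) supplies a member of the merged list, at position at most $Ks$, whose expected error is $\varepsilon_m$. Lemma 1 holds for all indices at once, so it holds at this random position. Taking expectations, for a universal $c_0\ge1$,
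$$x_n\le c_0\Big(C^4H^2\varepsilon_m+\frac{C^4H^4m}{\sigma^2s}\,x_s+C^2H^4\frac{\log(2Hs)}s\Big).$$

Put $\kappa=\sigma^2/(10c_0C^4H^4)$ and $m=\lfloor\kappa s\rfloor$. If $m\ge1$, then $m\ge\kappa n/10$, so $\varepsilon_m\le10\bar\varepsilon_n/\kappa$. Thus
$$nx_n\le\tfrac12sx_s+B_n,\qquad B_n=c_1C^8H^6\sigma^{-2}(n\bar\varepsilon_n+\log2n),$$
for a sufficiently large universal $c_1$. If $m=0$ or $n<3$, then $n\le5/\kappa$ and $nx_n\le4H^2n\le B_n$. As $B_n$ is nondecreasing, induction gives $nx_n\le2B_n$. The claim about the Bellman error is (5). □

### 5.2 Transfer with Leading Constant One

**Theorem 3 (Sharp Transfer)** *Fix an MDP and a data distribution satisfying Assumption 1, and a regression procedure with $\varepsilon_m\to0$. Put $\beta_n=\bar\varepsilon_n+(\log n)^2/n$. The outputs of Algorithm 2 satisfy*
$$\limsup_{n\to\infty}\frac{\mathbb E\|\hat Q-Q^*\|^2}{\beta_n}\le1,\qquad\limsup_{n\to\infty}\frac{\mathbb E\|\tilde Q-T^*\tilde Q\|^2}{\beta_n}\le1 .$$

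The main step shows that Correct turns an error of size $e$ into a change of size $o(e)$ in the law of the labels, apart from sampling noise. As in two-grid methods for integral equations (Atkinson, 1973), the reason is that a compact operator nearly annihilates functions whose coarse averages vanish.

In this subsection $c$ denotes constants depending only on $C,\gamma,\sigma$. Note that $|\mathcal A|\le C$. Let
$$\mathcal X_\tau=\{x:\ 0<V^*(x)-Q^*(x,a)\le\tau\text{ for some }a\}.$$
Because $\mathcal A$ is finite, $\mu(\mathcal X_\tau)\to0$ as $\tau\downarrow0$, whether or not there are ties.

**Lemma 2** *Under Assumption 1 there is a sequence $\theta_J\to0$, independent of $Q$ and $s$, with the following property. Let $|Q|\le H$ and $e=\|Q-Q^*\|$. Let $U$ be the output of Correct, let $b=\gamma\|P(U-V^*)\|$, and compute $d$ from $L=R+\gamma U(Y)$ and $L^*=R+\gamma V^*(Y)$. Then, for $0<\tau\le1$,*
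$$\mathbb E[b^2+d^2]\le c\Big(\big(\theta_J^2+\mu(\mathcal X_\tau)\big)e^2+\frac{e^4}{\tau^2}+\frac{J^2}s\Big).$$

*Proof* **Step 1: the greedy policy.** This is an action-gap argument, as in Farahmand (2011). Put $G=V^*-Q^*(\cdot,\pi(\cdot))$ and $u=\max_a|Q-Q^*|$. Then $0\le G\le2u$. Outside $\mathcal X_\tau$, either $G=0$ or $G>\tau$, so $G\le2u\mathbf 1_{\mathcal X_\tau}+4u^2/\tau$. Moreover,
$$0\le V^*-V^\pi=\sum_{i\ge0}\gamma^iP_\pi^iG\le G+CH\mu(G).$$
By (4), $\Delta=\mu(V^*-V^\pi)$ therefore satisfies
$$\Delta\le ce,\qquad\Delta\le c\big(e\,\mu(\mathcal X_\tau)^{1/2}+e^2/\tau\big).\tag{8}$$

**Step 2: the error within cells.** Let $\nu_\pi(dx)=\pi_b(\pi(x)|x)\mu(dx)$, so that $\mu/C\le\nu_\pi\le\mu$. Let $\Pi_\pi$ average under $\nu_\pi$ over the cells in (2). Decompose
$$U-V^\pi=g+v,\qquad g=\Pi_\pi(U-V^\pi),\qquad v=(I-\Pi_\pi)(V_Q-V^\pi).$$
Then $|v|\le4H$. Since $0\le Q^*-Q^\pi\le C\Delta$, we also have $\|v\|_{\nu_\pi}\le\|Q-Q^\pi\|\le ce$.

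The function $v^\uparrow(x,a)=v(x)\mathbf 1\{a=\pi(x)\}$ has $\Pi_Jv^\uparrow=0$ and $\|v^\uparrow\|=\|v\|_{\nu_\pi}$. For a bounded Hilbert-valued function $k$ on $\mathcal X$, put $\tilde k(x,a)=k(x)/\pi_b(a|x)$. Then
$$\Big\|\int kv\,d\mu\Big\|=\Big\|\int(\tilde k-\Pi_J\tilde k)\,v^\uparrow d\nu\Big\|\le ce\,\|\tilde k-\Pi_J\tilde k\|_{L^2(\nu)}.\tag{9}$$

Let $\Phi(t)=\sup_{|l|\le2D}(|\phi'|+|\phi''|)(t-l)$. Since $\Phi^2w\le\exp(-t^2/(2\sigma^2)+c|t|+c)$, we have $\int\Phi^2w<\infty$. Thus (9) applies to
$$k_1(y)=p(y|\cdot)\in L^2(\nu),$$
$$k_2(y)=\Big((z,t)\mapsto p(y|z)\,\mathbb E[\phi'(t-L^*)\mid Z=z,Y=y]\Big)\in L^2(\nu\otimes w\,dt).$$
Set $\theta_J=\sum_{i=1}^2\|\tilde k_i-\Pi_J\tilde k_i\|_{L^2(\nu)}$. It tends to zero and involves neither $Q$ nor $\pi$. By (9),
$$\|Pv\|\le c\theta_Je,\qquad\big\|\mathbb E[v(Y)\phi'(t-L^*)\mid Z=z]\big\|_{\nu\otimes w\,dt}\le c\theta_Je.\tag{10}$$

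**Step 3: the cell averages.** Let $\zeta=\Pi_\pi(U-r_\pi-\gamma P_\pi U)$. By (2) and Lemma 5, $\mathbb E\|\zeta\|_{\nu_\pi}^2\le cJ^2/s$. Subtracting the Bellman equation for $V^\pi$ gives
$$g=f+\gamma\Pi_\pi P_\pi g,\qquad f=\zeta+\gamma\Pi_\pi P_\pi v .$$
With $M=\sup_zP|g|$, we have $|g|\le|f|+\gamma M$ almost everywhere, so $M\le CH\mu|f|$. Also $\|f\|_{\nu_\pi}\le\|\zeta\|_{\nu_\pi}+\|Pv\|$. Consequently $U-V^*=v+v_1$, where $v_1=g+V^\pi-V^*$ satisfies
$$\sup_zP|v_1|\le c\big(\|\zeta\|_{\nu_\pi}+\theta_Je+\Delta\big).\tag{11}$$

**Step 4: the labels.** We have $L=L^*+\gamma v(Y)+\gamma v_1(Y)$, and $L$, $L^*$ and $L^*+\gamma v(Y)$ all lie in $[-2D,2D]$. Taylor's theorem gives
$$\big|\phi(t-L)-\phi(t-L^*)+\gamma v(Y)\phi'(t-L^*)\big|\le\Phi(t)\big(|v_1(Y)|+v(Y)^2\big).$$
Take expectations given $Z$, and use (10), (11) and $\sup_zPv^2\le ce^2$. This bounds $d$, while (10) and (11) bound $b$ directly:
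$$b+d\le c\big(\|\zeta\|_{\nu_\pi}+\theta_Je+\Delta+e^2\big).$$
Square, insert (8) and take expectations. □

*Proof of Theorem 3* Note that $\beta_n\to0$.

**The pilot.** Consider Pilot run on a number of transitions between a fixed fraction of $n$ and $n$. By Theorem 2 and Remark 1, its two independent candidates have errors with $\mathbb Ee_i^2=O(\beta_n)$. By Lemma 1, its output has error $e^2\le c\min(e_1^2,e_2^2)+\Xi$, where $\mathbb E\Xi=O(\log n/n)$. Since $e\le2H$, it follows that $e^4\le c(e_1^2e_2^2+\Xi)$. Hence
$$\mathbb Ee^2=O(\beta_n),\qquad\mathbb Ee^4=o(\beta_n).$$
For fixed $\eta$, the block used by Correct has $J^2/s=O(J^3/n)=o(\beta_n)$, both inside Refine$(\eta)$ and in step 3 of Algorithm 2. Apply Lemma 2 conditionally on the pilot, let $n\to\infty$, and then let $\tau\downarrow0$. In both places we obtain
$$\mathbb E[b^2+d^2]=o(\beta_n).\tag{12}$$

**Selection by (3).** Condition on $U$ and the list. Let $\bar F=r+\gamma PU$, so that $\|\bar F-Q^*\|=b$. Apply Lemma 3 to $(F_k-L)^2-(\bar F-L)^2$, with $u_k=F_k-\bar F$, $M=4D$ and weights $k^{-2}$. The minimizer of (3) then satisfies, for all $k$,
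$$(1-\eta)\|F_{\hat k}-\bar F\|^2\le(1+\eta)\|F_k-\bar F\|^2+\frac{64D^2\log k}{\eta s}+2\Xi .$$
Use $(x+y)^2\le(1+\eta)x^2+(1+1/\eta)y^2$ twice. With $\Lambda_\eta=(1+\eta)^3/(1-\eta)$ and $c_\eta$ depending also on $\eta$,
$$\|F_{\hat k}-Q^*\|^2\le\Lambda_\eta\|F_k-Q^*\|^2+c_\eta\Big(b^2+\frac{\log k}s+\Xi\Big),\qquad\mathbb E\Xi\le c_\eta/s.\tag{13}$$
For unpenalized selection among $J$ functions, use unit weights instead. Then (13) holds for every $\eta\le1/4$, without the term in $\log k$, and with $\mathbb E\Xi\le c_\eta\log(2J)/s$.

**The value error.** Fix $\eta=1/i$ with $i\ge4$. This value is used in Algorithm 2 for all large $n$. In Refine$(\eta)$ we have $m/n\to1-3\eta$ and $m/s=O(1)$. Insert the index from Theorem 1(B) into (13). By (12),
$$\mathbb E\|Q_\eta-Q^*\|^2\le\Lambda_\eta\varepsilon_m+c_\eta\big(\mathbb E[b^2+d^2]+1/n\big)\le\Big(\frac{\Lambda_\eta}{1-3\eta}+o(1)\Big)\beta_n .$$
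The unpenalized form of (13), together with (12), gives
$$\mathbb E\|\hat Q-Q^*\|^2\le\Lambda_\eta\mathbb E\|Q_\eta-Q^*\|^2+o(\beta_n).$$
Letting $n\to\infty$ and then $\eta\downarrow0$ proves the first claim.

**The Bellman error.** Put
$$\rho=\tilde Q-T^*\tilde Q,\quad\zeta=\Pi_J\rho,\quad v=(I-\Pi_J)(\hat Q-Q^*),\quad u=V_{\tilde Q}-V^* .$$
By Lemma 5, $\mathbb E\|\zeta\|^2=O(J^3/n)=o(\beta_n)$. From $\rho=\tilde Q-Q^*-\gamma Pu$ we get
$$\tilde Q-Q^*=v+\zeta+\gamma\Pi_JPu,\qquad\rho=v+\zeta-\gamma(I-\Pi_J)Pu .$$
With $M=\sup_zP|u|$, the first identity gives $|u|\le\max_a|v+\zeta|+\gamma M$ almost everywhere. By (4), $M\le CH\|v+\zeta\|$, and so $\|u\|_\mu\le c\|v+\zeta\|$.

The squared norm of $(I-\Pi_J)P:L^2(\mu)\to L^2(\nu)$ is at most $\int\|(I-\Pi_J)p(y|\cdot)\|^2\mu(dy)$, which tends to zero by dominated convergence. The second identity therefore gives
$$\|\rho\|\le(1+o(1))\big(\|\hat Q-Q^*\|+\|\zeta\|\big),$$
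with a deterministic $o(1)$. Minkowski's inequality finishes the proof. □

### 5.3 Adaptivity

Let $\mathrm{Reg}_1,\mathrm{Reg}_2,\dots$ be regression procedures, for instance one method under different parameter settings, with envelopes $\bar\varepsilon_n^{(l)}$. Whenever an algorithm builds a list, build it for each procedure. Merge the results so that item $k$ of procedure $l$ has position at most $(k+l)^2$.

**Corollary 1** *Under Assumption 1, the modified Algorithm 1 satisfies*
$$\mathbb E\|Q-T^*Q\|^2\lesssim\frac{C^{10}H^6}{\sigma^2}\inf_{l\ge1}\Big(\bar\varepsilon_n^{(l)}+\frac{\log(2nl)}n\Big).$$
*The modified Algorithm 2 satisfies both conclusions of Theorem 3 with $\beta_n=\min_{l\le n}\bar\varepsilon_n^{(l)}+(\log n)^2/n$, on every fixed problem where this sequence tends to zero.*

*Proof* Merging replaces $\log k$ by at most $2\log k+2\log(2l)$. The proof of Theorem 2, for each fixed $l$, gives the first claim. The proof of Theorem 3 uses the procedure's risks only through $\beta_n\to0$ and $\varepsilon_m\le n\bar\varepsilon_n/m$ for $m\le n$. We may therefore take the best $l\le n$ at each $n$. The additional $O(\log n/n)$ is $o(\beta_n)$. □

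In particular, suppose Reg has risk $O(n^{-\alpha})$, $0<\alpha<1$, uniformly over some class of problems with common $C$ and $\gamma$. Then Algorithm 1 has Bellman error $O(n^{-\alpha})$ uniformly over that class. It is not told the class, so it adapts to every family of such classes to which Reg adapts.

## 6 Discussion

The sharp constant above is pointwise in the problem, the coverage condition is strong, and the algorithms are expensive. The next theorem addresses each point. Its constructions hide information at a fine scale of the state space, following Foster et al. (2022). Part (A) is related to the approximation-factor lower bounds of Amortila et al. (2023).

**Theorem 4** *The following hold for MDPs with one action and i.i.d. transitions.*

*(A) For every $n$ and every learner, some MDP satisfies Assumption 1 with $C=2$, has $\bar\varepsilon_n\le3n^{-1/2}$ for the sample mean, and forces an expected value error of at least $\frac12\gamma^2H^2n^{-1/2}$.*

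*(B) For every $\gamma\in(0,1)$ and $\alpha>0$ there are a constant $\Gamma$ and a regression procedure with the following property. For every learner, some fixed MDP has $\mu P^j\le\Gamma\mu$ for all $j\ge1$ and $\varepsilon_m=O(\log^2m/m)$, yet the learner's outputs satisfy $\limsup_nn^\alpha\,\mathbb E\|Q_n-Q^*\|^2>0$.*

*(C) Let $\gamma=1/2$, $\sigma\le1/5$ and $19\le m_0\le n$. Suppose a learner accesses Reg only through at most $e^{m_0/64}/4$ calls. Then some MDP satisfying Assumption 1 with $C=2$, and some Reg with $\bar\varepsilon_n\le m_0/n$, force an expected value error of at least $1/16$.*

*Proof* Divide $[0,1]$ into $N$ pairs of equal intervals. Orient each pair by an independent fair coin, and let $\chi$ be $+1$ on one interval and $-1$ on the other.

A point drawn uniformly from $\{\chi=1\}$ or from $\{\chi=-1\}$ falls in a uniformly random pair. Among $2n$ such draws, two share a pair with probability at most $2n^2/N$; call this a *collision*. Given no collision, averaging over the coins makes the points independent of their prescribed signs.

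(A) Let $\mu$ be uniform, $N=4n^2$, $\delta=n^{-1/4}$, and let $\omega$ be a fair sign. Set $R=\delta\chi(X)$, and draw $Y$ uniformly from $\{\chi=\omega\}$. Then $Q^*=\delta(\chi+\omega\gamma H)$, and the sample mean has $\varepsilon_m\le\delta^2+2/m$.

With probability at least $1/2$ there is no collision, and the data are then independent of $\omega$. Estimating $\mu(Q^*)=\delta\omega\gamma H$ thus has Bayes risk at least $\delta^2\gamma^2H^2/2$. This is a lower bound on the average value error.

(B) Take an integer $\Gamma\ge4$ with $\Gamma^\alpha\ge32/\gamma^2$. The states are $(l,t,u)$, with $l\ge1$, $0\le t\le l$ and $u\in[0,1]$, together with an absorbing state $\dagger$ of reward zero. Layer $(l,t)$ has $\mu$-mass $2^{-l-2}\Gamma^{-t}$, uniform in $u$. The remaining mass, at least $2/3$, is at $\dagger$.

For each $l$, independently draw a fair sign $\omega_l$ and a function $\chi_l$ with $N=8\Gamma^{2l}$. Put $v_t=\omega_l(\gamma/4)^{l-t}$. From $(l,t,u)$ the process moves as follows.

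- If $t=l$ or $\chi_l(u)=-1$, it goes to $\dagger$ with a $\pm1$ reward of mean $v_t$.
- Otherwise, with probability $1/2$ it goes to $\dagger$ with a $\pm1$ reward of mean $-2v_t$. With probability $1/2$ it receives zero and goes to $(l,t+1,u')$, with $u'$ uniform on $\{\chi_l=-1\}$.

Since $-v_t+\gamma v_{t+1}/2=v_t$, we have $Q^*=v_t$ on layer $(l,t)$. The density of $\mu P$ is at most $\Gamma/2$, and all mass is at $\dagger$ after two steps. Averaging the labels within each layer, and at $\dagger$, has risk of order at most $\sum_{l,t\ge0}\min(2^{-l-t},1/m)=O(\log^2m/m)$.

Take $n=\Gamma^l$. With probability at least $1/2$, no $X_i$ lies in layer $(l,l)$ and there is no collision for $\chi_l$. The data are then independent of $\omega_l$. Indeed, from a layer $t<l$ the process continues with probability $1/4$, and otherwise its reward is a fair sign, because $v_t/2-2v_t/4=0$.

So with probability at least $1/4$, the mean of $Q_n$ on layer $(l,0)$ fails to have the sign $\omega_l$. On that event the value error is at least $2^{-l-2}(\gamma/4)^{2l}\ge n^{-\alpha}/4$. By the reverse Fatou lemma, for some fixed MDP the probabilities of these events have a positive upper limit as $l\to\infty$.

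(C) Let $\mu$ be uniform and $N=4n^3$. Let $R=\chi(X)$ with probability $3/4$, and $R=-\chi(X)$ otherwise. Draw $Y$ uniformly from $\{\chi=\chi(X)\}$. Then $Q^*=\chi$ and $L^*=R+\chi(X)/2$. The four possible labels are spaced one apart and determine $\chi(X)$. Rounding $L^*+\sigma\xi$ therefore decodes $\chi(X)$ with error probability below $1/40$.

Let Reg return $\chi$ if its input has $m\ge m_0$ points, all in distinct pairs, and at least $7m/8$ labels decode correctly. Otherwise it returns zero. Then $\varepsilon_m\le1$, and Hoeffding's inequality gives $\varepsilon_m\le m^2/N+e^{-m/50}$ for $m\ge m_0$. Hence $n\bar\varepsilon_n\le m_0$.

Condition on collision-free data, an event of probability at least $1/2$, and on the learner's seed. Consider the run in which every call is answered by zero. The coins split into independent groups of size at most two, and each coin takes either value with probability at most $3/4$. By Hoeffding's inequality, any given call of this run is accepted with probability at most $e^{-m_0/64}$. So the true run agrees with this run with probability at least $3/4$.

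The unobserved pairs have measure at least $1/2$, and reversing all their coins preserves the conditional law. The output of the all-zero run therefore has error at least $1/2$ with probability at least $1/2$. The average error is thus at least $\frac12\cdot\frac14\cdot\frac12$. □

## 7 Conclusion

Under Assumption 1, batch reinforcement learning inherits the risk envelope of any regression procedure trained on noisy oracle labels. On a fixed problem where that risk decays like $cn^{-\alpha}$, $0<\alpha<1$, not knowing the labels costs nothing to first order.

Theorem 3 gives no rate for its $o(1)$ term. That term depends on how fast the partitions resolve the problem, and the constants in Lemma 4 are exponential in $D^2/\sigma^2$. The exponents in Theorem 2 have not been optimized. Data from a single trajectory are not covered. Identifying the procedures that admit a sharp transfer in polynomial time also remains open; by Theorem 4(C), some restriction is necessary.

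## Appendix

### A A Simultaneous Tail Inequality

**Lemma 3** *Let $f_i,u_i$ be countably many functions of a transition with $|f_i|\le M|u_i|$ and $|u_i|\le M$. Let $w_i>0$ have finite sum $W$, and let $0<\eta\le1$. For $s$ i.i.d. transitions there is $\Xi\ge0$, with $\mathbb E\Xi\le M^2\log(1+2W)/(\eta s)$, such that for all $i$,*
$$|(\mathbb P_s-\mathbb P)f_i|\le\eta\,\mathbb Pu_i^2+\frac{M^2}{\eta s}\log\frac1{w_i}+\Xi .$$

*Proof* Put $\lambda=\eta/M^2$. Since $e^x\le1+x+x^2$ for $|x|\le1$, each variable
$$E_i^\pm=\exp\big(\lambda s[\pm(\mathbb P_s-\mathbb P)f_i-\eta\,\mathbb Pu_i^2]\big)$$
has mean at most one. Take $\Xi=(\lambda s)^{-1}\log\big(1+\sum_iw_i(E_i^++E_i^-)\big)$ and apply Jensen's inequality. □

### B Changing the Output Law of a Gaussian Channel

**Lemma 4** *Let $\lambda,\lambda^*$ be laws on $[-D,D]$. Put $q=\lambda*\phi$, $q^*=\lambda^**\phi$ and $\delta^2=\int(q-q^*)^2w$. There are probability densities $W_l$, $|l|\le D$, with $\int W_l\,\lambda(dl)=q^*$ and $\mathrm{KL}(W_l\|\phi_l)\le c\delta^2$. The constant depends only on $D$ and $\sigma$.*

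*Proof* Let $c_2=\min_{[0,1]}1/w>0$. If $\delta>c_2$, take $W_l=q^*$. By convexity, the divergence is at most $2D^2/\sigma^2\le c\delta^2$.

Otherwise put $f=q^*/q-1$ and $b_l=\int f\phi_l$. Then $b_l^2\le\int f^2\phi_l\le\delta^2$. Define
$$W_l=(1+f)\phi_l-b_l\mathbf 1_{[0,1]} .$$
It integrates to one. It is nonnegative because $(1+f)\phi_l\ge1/w\ge c_2\ge|b_l|$ on $[0,1]$. Its average over $\lambda$ is $q^*$, since $\int b_l\,\lambda(dl)=\int fq=0$. Finally, $\phi_l\ge c_2$ on $[0,1]$, so
$$\mathrm{KL}(W_l\|\phi_l)\le\int\frac{(W_l-\phi_l)^2}{\phi_l}\le2\delta^2+\frac{2\delta^2}{c_2}.$$
The formulas are measurable in $l$ and in the two laws. □

### C Empirical Equations on Cells

**Lemma 5** *Let $E_1,\dots,E_N$ be events determined by a transition. For $h\in[-2H^2,2H^2]^N$, let $\psi_h$ be functions of a transition with $|\psi_h|\le6H^2$ and $|\psi_h-\psi_{h'}|\le2\|h-h'\|_\infty$. Suppose that, for $s$ i.i.d. transitions, $\hat h$ satisfies $\mathbb P_s\mathbf 1_{E_i}\psi_{\hat h}=0$ for all $i$. Then*
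$$\mathbb E\sum_{i:\,\mathbb P(E_i)>0}\frac{(\mathbb P\mathbf 1_{E_i}\psi_{\hat h})^2}{\mathbb P(E_i)}\lesssim\frac{H^4N^2}s .$$

*Proof* Theorem 2.14.1 of van der Vaart and Wellner (1996) states that a pointwise measurable class $\mathcal F$ with envelope $F$ satisfies
$$\mathbb E\sup_{f\in\mathcal F}\big((\mathbb P_s-\mathbb P)f\big)^2\lesssim\frac{I^2\,\mathbb PF^2}s,\qquad I=\sup_{\lambda}\int_0^1\sqrt{1+\log\mathcal N\big(t\|F\|_\lambda,\mathcal F,L^2(\lambda)\big)}\,dt .$$
Here $\mathcal N$ is the covering number and $\lambda$ ranges over finitely supported laws. For $\{\mathbf 1_{E_i}\psi_h\}$ take $F=6H^2\mathbf 1_{E_i}$. The covering numbers are at most $(3/t)^N$, so $I^2\lesssim N$. Each summand therefore has expectation $\lesssim H^4N/s$. □

In both applications $\psi_h$ is the temporal-difference error, $N\le J|\mathcal A|$, and the sum is the squared norm of $\zeta$.
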